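\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\DC}[2]{D_C\left(#1\,\middle\|\,#2\right)}
\newcommand{\trho}{\widetilde{\rho}_\eta}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Least-Squares View of Duality in\\
Entropy-Regularized Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the duality theorem of \citet{NGJ17}: in a finite
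unichain Markov decision process, maximizing the average reward with
conditional-entropy regularization is dual to solving the log-sum-exp Bellman
optimality equations. Our key observation is that one estimate gives both
uniqueness and existence of the solution. It forces the squared Bellman
residual to have a minimizer, and the residual vanishes at every critical
point. A single identity then yields the optimal policy, the dual problem and
the absence of a duality gap. The proof uses no duality, minimax or
fixed-point theorem and no vanishing-discount limit. Transient states and
periodic chains need no separate treatment.
\end{abstract}

\section{Introduction}\label{sec:intro}

Optimal behavior in an average-reward Markov decision process (MDP) has two
classical descriptions: a linear program over stationary state-action
distributions, and the Bellman optimality equations \citep{Put94}. The main
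theorem of \citet[Proposition~2]{NGJ17} shows that the two descriptions remain
dual under \emph{entropy regularization}. Adding the conditional entropy of
the action given the state to the linear objective replaces the maximum in the
Bellman equations by a log-sum-exp. The resulting equations determine the
optimal regularized reward, the optimal policy, and a value function that is
unique up to a constant.

The difficulty lies in showing that these equations have a solution, since the
undiscounted Bellman operator is not a contraction. \citet{NGJ17} obtain one
from strong Lagrangian duality. Other routes use the theory of MDPs with
compact action sets \citep{Sch85}, fixed-point theorems \citep{FS84,GG04}, or
a limit of discounted problems, as in the recent work of \citet{RBQR26}.

In this work, we find the solution by minimizing the squared norm of the
Bellman residual. After a normalization, both the Jacobian and the increments
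of the residual are given by matrices of the form $I-P_\pi+\one\one^\top$,
where $P_\pi$ is the transition matrix of a policy. In a unichain MDP these
matrices are invertible. For the increments, this shows that the residual is
injective and that its norm attains a minimum. For the Jacobian, it shows that
the minimum is zero. Strong duality then follows by substitution. The complete
proof takes about a page and uses only linear algebra and elementary calculus.

The individual ingredients have earlier sources. Minimizing a squared residual
to solve a system with an invertible Jacobian is a step in a textbook proof of
the inverse function theorem \citep[Theorem~2-11]{Spi65}, and global inversion
of such maps goes back to \citet{Had06}. The closest works on MDPs are
\citet{LY26} and \citet{RBQR26}. The former show that critical points of the
squared soft Bellman residual are solutions in the \emph{discounted} setting,
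where existence is already known by contraction. The latter express
differences of regularized Bellman updates through an averaged greedy policy,
as we do in Lemma~\ref{lem:residual}, and use this to prove span contraction
under a mixing assumption. Our matrix is the inverse of a generalized
fundamental matrix \citep{Kem81}, and our normalization is that of relative
value iteration \citep{Whi63,ABB01}. Lemma~\ref{lem:identity} is a form of the
Gibbs variational principle, with close relatives in \citet{MXSS20} and
\citet{AMTK25}. Our contribution is to combine these ideas into a proof of the
average-reward theorem that needs no separate existence theory.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the
theorem and the three lemmas behind it, and Section~\ref{sec:compare} compares
the argument with earlier ones. All proofs are in Appendix~\ref{app:proofs},
and none of them relies on the works cited above.

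\paragraph{Notation.} Functions on a finite set are column vectors, $\one$ is
the all-ones vector, and $\norm{\cdot}$ is the Euclidean norm. Inequalities
between vectors are coordinatewise. An expression $s\log(s/t)$ is read as $0$
when $s=0$.

\section{Preliminaries on unichain Markov decision processes}\label{sec:prelim}

Let $\X$ and $\A$ be finite sets of states and actions, with transition
probabilities $P(y|x,a)$ and rewards $r(x,a)\in\real$. A \emph{policy} $\pi$
assigns a distribution $\pi(\cdot|x)$ on $\A$ to each state $x$, so the
policies form a compact convex set. We call $\pi$ \emph{positive} if
$\pi(a|x)>0$ for all $x,a$. The transition matrix of $\pi$ is
$P_\pi(x,y)=\sum_a\pi(a|x)P(y|x,a)$. Our only assumption on the MDP is
Assumption~1 of \citet{NGJ17}.

\begin{assumption}\label{ass:unichain}
For every policy $\pi$, exactly one probability distribution $\nu_\pi$ on $\X$
satisfies $\nu_\pi^\top P_\pi=\nu_\pi^\top$.
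\end{assumption}

For a nonnegative function $\mu$ on $\X\times\A$, write
$\nu_\mu(x)=\sum_a\mu(x,a)$. The set of stationary state-action distributions
is
\[
 \Delta=\Bigl\{\mu\ge0:\ \sum_{x,a}\mu(x,a)=1,\quad
 \nu_\mu(y)=\sum_{x,a}P(y|x,a)\mu(x,a)\ \ (\forall y)\Bigr\}.
\]
By Assumption~\ref{ass:unichain}, for each policy $\pi$ exactly one
$\mu\in\Delta$ satisfies $\mu(x,a)=\nu_\mu(x)\pi(a|x)$ for all $x,a$, namely
$\mu_\pi(x,a)=\nu_\pi(x)\pi(a|x)$.

\section{Regularized MDPs: A least-squares view}\label{sec:main}

For $\mu\ge0$ and a positive policy $\pi$, the \emph{conditional relative
entropy} is
\[
 \DC{\mu}{\pi}=\sum_{x,a}\mu(x,a)\log\frac{\mu(x,a)}{\nu_\mu(x)\pi(a|x)}.
\]
The inequality $s\log(s/t)\ge s-t$ is strict unless $s=t$. Summing it with
$s=\mu(x,a)$ and $t=\nu_\mu(x)\pi(a|x)$ gives Gibbs' inequality:
\begin{equation}\label{eq:gibbs}
 \DC{\mu}{\pi}\ge0,\quad\text{with equality if and only if }
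 \mu(x,a)=\nu_\mu(x)\pi(a|x)\ \ (\forall x,a).
\end{equation}

Fix $\eta>0$ and a positive reference policy $\pi'$.\footnote{\citet{NGJ17}
write $D_C(\mu\|\mu')$, where $\mu'$ is a distribution inducing $\pi'$, and
also take $\pi'$ positive. If $\pi'$ has zeros, a finite penalty forces $\mu$
to vanish on those pairs. They can be deleted, since our proofs apply verbatim
to state-dependent action sets. A uniform $\pi'$ gives the negative
conditional entropy, up to the constant $\log|\A|$ on $\Delta$.} The primal
problem is
\begin{equation}\label{eq:primal}
 \max_{\mu\in\Delta}\ \trho(\mu),\qquad
 \trho(\mu)=\sum_{x,a}\mu(x,a)r(x,a)-\frac1\eta\DC{\mu}{\pi'}.
\end{equation}
For $V\in\real^\X$, let $Q_V(x,a)=r(x,a)+\sum_yP(y|x,a)V(y)$. Attaching
multipliers $\lambda\in\real$ and $V$ to the equality constraints of $\Delta$
gives the Lagrangian
\begin{equation}\label{eq:lagrangian}
 \LL(\mu;V,\lambda)=\lambda+\sum_{x,a}\mu(x,a)
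 \bigl(Q_V(x,a)-V(x)-\lambda\bigr)-\frac1\eta\DC{\mu}{\pi'},
\end{equation}
which equals $\trho(\mu)$ whenever $\mu\in\Delta$. The dual function is
$g(V,\lambda)=\sup_{\mu\ge0}\LL(\mu;V,\lambda)$. Finally, the regularized
Bellman operator $T$ and the greedy policy $\pi_V$ are defined by
\begin{equation}\label{eq:T}
 TV(x)=\frac1\eta\log\sum_a\pi'(a|x)e^{\eta Q_V(x,a)},\qquad
 \pi_V(a|x)=\pi'(a|x)e^{\eta(Q_V(x,a)-TV(x))}.
\end{equation}
The \emph{regularized Bellman optimality equations} are $TV=V+\lambda\one$,
that is,
\begin{equation}\label{eq:bellman}
 V(x)=\frac1\eta\log\sum_a\pi'(a|x)
 \exp\Bigl(\eta\Bigl(r(x,a)-\lambda+\sum_yP(y|x,a)V(y)\Bigr)\Bigr)
 \quad(\forall x).
\end{equation}

The following theorem contains Proposition~2 of \citet{NGJ17}, together with
the claims about existence, uniqueness and the optimal policy that accompany
it in their Section~3.2.

\begin{theorem}\label{thm:main}
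Under Assumption~\ref{ass:unichain}, the following statements hold.
\begin{enumerate}
\item[(a)] The equations~\eqref{eq:bellman} have a solution $(V^*,\lambda^*)$,
and their solutions are exactly the pairs $(V^*+s\one,\lambda^*)$ with
$s\in\real$.
\item[(b)] The value of~\eqref{eq:primal} is $\lambda^*$. Its unique maximizer
is $\mu_{\pi^*}$, where
\[
 \pi^*(a|x)=\pi_{V^*}(a|x)\propto\pi'(a|x)e^{\eta(Q_{V^*}(x,a)-V^*(x))}.
\]
\item[(c)] The dual function equals $\lambda$ if $TV\le V+\lambda\one$ and
$+\infty$ otherwise, and it is minimized at $(V^*,\lambda^*)$. Thus there is
no duality gap, and the dual problem can be written as
\[
 \min_{V,\lambda}\ \lambda\quad\text{subject to~\eqref{eq:bellman}}.
\]
\end{enumerate}
\end{theorem}

In particular, exactly one solution has $\sum_x\nu_{\pi^*}(x)V(x)=0$. The
proof, in Appendix~\ref{app:main}, rests on the three lemmas below.

\subsection{The Bellman residual}

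Since $T(V+s\one)=TV+s\one$, the equations leave the additive constant in $V$
free. We use this freedom to store $\lambda$ as $\one^\top V$, and define
\[
 F(V)=V-TV+(\one^\top V)\one,\qquad M_\pi=I-P_\pi+\one\one^\top .
\]
A zero $V$ of $F$ solves~\eqref{eq:bellman} with $\lambda=\one^\top V$. The
next two lemmas are proved in Appendices~\ref{app:matrix}
and~\ref{app:residual}.

\begin{lemma}\label{lem:matrix}
Under Assumption~\ref{ass:unichain}, $M_\pi$ is invertible for every policy
$\pi$.
\end{lemma}

\begin{lemma}\label{lem:residual}
The Jacobian of $F$ at $V$ is $M_{\pi_V}$. Under
Assumption~\ref{ass:unichain}, there is a constant $c>0$ such that
\begin{equation}\label{eq:expand}
 \norm{F(V)-F(W)}\ge c\norm{V-W}\qquad(\forall\,V,W\in\real^\X).
\end{equation}
\end{lemma}

\subsection{The conditional entropy}

The link with the primal problem is the following identity, which we check in
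Appendix~\ref{app:identity}.

\begin{lemma}\label{lem:identity}
For all $\mu\ge0$, $V\in\real^\X$ and $\lambda\in\real$,
\begin{equation}\label{eq:identity}
 \LL(\mu;V,\lambda)=\lambda+\sum_x\nu_\mu(x)\bigl(TV(x)-V(x)-\lambda\bigr)
 -\frac1\eta\DC{\mu}{\pi_V}.
\end{equation}
\end{lemma}

The proof of Theorem~\ref{thm:main} does not need to know
that~\eqref{eq:primal} is a convex program. That fact
\citep[Proposition~1]{NGJ17} is also a consequence of~\eqref{eq:gibbs}, as we
show in Appendix~\ref{app:convex}.

\begin{proposition}\label{prop:convex}
The negative conditional entropy
$R_C(\mu)=\sum_{x,a}\mu(x,a)\log\bigl(\mu(x,a)/\nu_\mu(x)\bigr)$ is convex on
$\{\mu\ge0\}$. Its Bregman divergence is $D_C$, which is nonnegative and
convex in its first argument.
\end{proposition}

\section{Comparison with earlier proofs}\label{sec:compare}

\paragraph{Lagrangian duality.} \citet{NGJ17} prove convexity of the
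regularizer, differentiate it, solve the Karush--Kuhn--Tucker conditions and
invoke strong duality. Our proof omits all four steps. Their calculation is
carried out with all states recurrent, and uniqueness is asserted by analogy
with the linear program. At transient states, an optimal multiplier need
not solve~\eqref{eq:bellman}, so that route requires a further argument. For
example, take two states, one action and zero rewards, and let both states
move to state~$2$. The minimizers of $g$ are the pairs with $\lambda=0$ and
$V(1)\ge V(2)$, but only those with $V(1)=V(2)$ solve~\eqref{eq:bellman}.
The squared residual gives every state the same weight, so we never need to
distinguish transient from recurrent states.

\paragraph{Vanishing discount.} This method solves a family of discounted
equations by the contraction principle, bounds the spans of the solutions
uniformly in the discount factor, and passes to a subsequential limit.
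Uniqueness takes a second argument. \citet[Appendix~G]{RBQR26} give a
vanishing-discount proof for a wider class of regularizers, under different
hypotheses on the MDP. In our proof there is no auxiliary family of problems,
and the estimate~\eqref{eq:expand} serves for both existence and uniqueness.

\paragraph{Fixed-point theorems.} Existence can be deduced from the nonlinear
Perron--Frobenius theory of \citet{GG04}; see \citet[Theorem~2.2]{AGH15}. The
shortest alternative we know applies Brouwer's theorem to the map that
evaluates a policy and returns the greedy policy, in the spirit of
\citet{FS84}. This needs Lemma~\ref{lem:matrix} or an equivalent to evaluate
policies, an argument such as Lemma~\ref{lem:residual} for uniqueness, and
Lemma~\ref{lem:identity} to reach the primal problem. Our proof shows that
these three lemmas already suffice: Brouwer's theorem is replaced by the fact
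that a gradient vanishes at a minimum.

\section{Conclusion}\label{sec:conc}

The duality between conditional-entropy regularization and the log-sum-exp
Bellman equations follows from two elementary facts: Gibbs' inequality and the
invertibility of $I-P_\pi+\one\one^\top$. The argument works because
regularization makes the Bellman operator differentiable, so its equations can
be solved by least squares. It also gives the error bound
$\norm{V-V^*}\le\norm{F(V)}/c$ for every $V$, where $V^*$ is the zero of $F$.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{The proof of Lemma~\ref{lem:matrix}}\label{app:matrix}

Suppose that $u^\top M_\pi=0$ for some $u\ne0$. Since
$M_\pi\one=|\X|\one$, we have $u^\top\one=0$, and hence
$u^\top P_\pi=u^\top$. The positive part $u_+=\max\{u,0\}$ satisfies
\[
 u_+^\top P_\pi\ge\max\{u^\top P_\pi,0\}=u_+^\top .
\]
Both sides have the same coordinate sum, so they are equal. The same holds for
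$u_-=\max\{-u,0\}$. Because $u\ne0$ and $u^\top\one=0$, neither $u_+$ nor
$u_-$ is zero. Normalizing them gives two stationary distributions with
disjoint supports, contradicting Assumption~\ref{ass:unichain}. \qed

\subsection{The proof of Lemma~\ref{lem:residual}}\label{app:residual}

The map $T$ is smooth, and differentiating~\eqref{eq:T} gives
$\partial\,TV(x)/\partial V(y)=\sum_a\pi_V(a|x)P(y|x,a)$. Thus the Jacobian of
$F$ is $M_{\pi_V}$. As $M_\pi$ is affine in $\pi$, integration along the
segment from $W$ to $V$ yields
\[
 F(V)-F(W)=M_{\bar\pi}(V-W),\qquad\text{where}\quad
 \bar\pi=\int_0^1\pi_{W+t(V-W)}\,dt
\]
is again a policy. So~\eqref{eq:expand} holds with $c$ the minimum of
$\norm{M_\pi u}$ over all policies $\pi$ and unit vectors $u$. This minimum is
attained by compactness, and it is positive by Lemma~\ref{lem:matrix}. \qed

\subsection{The proof of Lemma~\ref{lem:identity}}\label{app:identity}

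By the definitions of $D_C$ and of the positive policy $\pi_V$,
\[
 \DC{\mu}{\pi'}-\DC{\mu}{\pi_V}
 =\sum_{x,a}\mu(x,a)\log\frac{\pi_V(a|x)}{\pi'(a|x)}
 =\eta\sum_{x,a}\mu(x,a)\bigl(Q_V(x,a)-TV(x)\bigr).
\]
Substituting for $\DC{\mu}{\pi'}$ in~\eqref{eq:lagrangian}
gives~\eqref{eq:identity}. \qed

\subsection{The proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Part (a).} By~\eqref{eq:expand}, we have
$\norm{F(V)}\ge c\norm{V}-\norm{F(0)}$, so the smooth function $\norm{F}^2$
attains its minimum at some $V^*$. Its gradient there is
$2M_{\pi_{V^*}}^\top F(V^*)=0$, and Lemma~\ref{lem:matrix} gives $F(V^*)=0$.
Hence $V^*$ and $\lambda^*=\one^\top V^*$ solve~\eqref{eq:bellman}.

Adding a constant to $V$ preserves~\eqref{eq:bellman}. Given any solution
$(V,\lambda)$, choose the shift $W=V-s\one$ with $\one^\top W=\lambda$. Then
$F(W)=0$, so~\eqref{eq:expand} gives $W=V^*$, and therefore
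$\lambda=\lambda^*$.

\paragraph{Part (b).} For $\mu\in\Delta$, the identity~\eqref{eq:identity} at
$(V^*,\lambda^*)$ reads
\[
 \trho(\mu)=\lambda^*-\frac1\eta\DC{\mu}{\pi^*}.
\]
By~\eqref{eq:gibbs}, this is at most $\lambda^*$, with equality exactly when
$\mu(x,a)=\nu_\mu(x)\pi^*(a|x)$ for all $x,a$. The only such element of
$\Delta$ is $\mu_{\pi^*}$.

\paragraph{Part (c).} If $TV\le V+\lambda\one$, then~\eqref{eq:identity}
and~\eqref{eq:gibbs} give $\LL(\mu;V,\lambda)\le\lambda$ for all $\mu\ge0$,
with equality at $\mu=0$. If instead $TV(x)>V(x)+\lambda$ for some $x$, let
$\mu(x,\cdot)=t\,\pi_V(\cdot|x)$ and let $\mu$ vanish at all other states.
Then $\DC{\mu}{\pi_V}=0$, and~\eqref{eq:identity} tends to $+\infty$ as
$t\to\infty$. This proves the formula for $g$. Finally, for every
$(V,\lambda)$,
\[
 g(V,\lambda)\ge\LL(\mu_{\pi^*};V,\lambda)=\trho(\mu_{\pi^*})
 =\lambda^*=g(V^*,\lambda^*).
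\]
So the dual minimum equals the primal maximum, and it is attained at a
solution of~\eqref{eq:bellman}. \qed

\subsection{The proof of Proposition~\ref{prop:convex}}\label{app:convex}

Let $\mu'(x,a)=\nu(x)\pi(a|x)$, where $\nu\ge0$ and $\pi$ is a positive
policy. Then $R_C(\mu')=\sum_{x,a}\mu'(x,a)\log\pi(a|x)$, so for all
$\mu\ge0$,
\[
 R_C(\mu)-R_C(\mu')-\sum_{x,a}\bigl(\mu(x,a)-\mu'(x,a)\bigr)\log\pi(a|x)
 =\DC{\mu}{\pi}\ge0 .
\]
Thus $\log\pi$ is a subgradient of $R_C$ at $\mu'$ (the gradient, when $\mu'$
is strictly positive), and $D_C$ is the associated Bregman divergence. Every
strictly positive $\mu'$ has the stated form, so $R_C$ is convex on the open
orthant, and by continuity on its closure. The function $\DC{\cdot}{\pi}$
differs from $R_C$ by a linear function, so it is convex as well. \qed

\end{document}
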